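# Learning Probabilistic Prediction Functions When None of Them Is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

DeSantis, Markowsky and Wegman showed how to predict a sequence nearly as well as the best of a countable collection of probabilistic prediction functions. They also showed how to find the generating function when it belongs to the collection. An arbitrarily small error in the best function can ruin both methods. We strengthen both results so that they apply to any generating process, and we determine the optimal constants.

We measure error by the power divergence of order $\alpha\in(0,1)$, which for $\alpha=1/2$ is the squared Hellinger distance. A single predictor keeps the original entropy bound, up to an arbitrarily small additive constant. It also has total error at most $1/\alpha+\epsilon$ times that of the $j$-th function, plus $O(\ln j)$. We find the exact trade-off between these two terms. A learner that must name a member of the collection can achieve the factor $1/(1-2^{-\alpha})+\epsilon$, and this is also optimal. For the Hellinger distance the two factors are $2$ and $2+\sqrt2$.

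## 1 Introduction

What can be learned from a list of probabilistic theories, all of which are somewhat wrong? In science this is the usual situation. A good theory may overlook a rare effect, and nobody would trade it for a theory that says nothing.

DeSantis, Markowsky and Wegman [DMW] give the $j$-th function of a countable collection an initial weight $w_j$. They multiply that weight by the probability the function assigns to each observed event. Their first result says that the weighted average of the predictions, the *consensus*, has entropy at most $\ln(1/w_j)$ above that of the $j$-th function. A computable version loses $3\ln j$. Their second result says that the function of largest weight is eventually the generator, provided the generator is in the list and can be distinguished from the others.

A coin shows what these results leave open. Suppose it lands heads with a tiny probability $\epsilon$. One function says that heads never occurs, and another says that the coin is fair. At the first head, the first function loses all its weight. From then on the consensus predicts a fair coin, and the fair coin is reported as the cause. The entropy bound is not violated, because the nearly correct function has infinite entropy. Yet the learner makes a constant error at every step, while a function in its list makes an error of order $\epsilon$.

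We ask that, in addition to the entropy bound, the learner's probabilities be almost as close to the *true* probabilities as those of any listed function. The learner never sees the true probabilities. They may change at every step, and it receives just one sample from each distribution. So it cannot even compute the errors that it is asked to compete with.

We solve this problem for both of the purposes of learning considered in [DMW]. For prediction, each function keeps a fraction $\beta$ of its weight and stakes only the rest on the next event. This update is known, and $\beta=0$ is the original consensus. We show that as $\beta$ varies it traces out exactly the best possible guarantees. For finding causes, we introduce a new validity function, which compares each function with the consensus and limits the credit earned from any single event.

Section 2 describes the model and the results. Section 3 compares them with earlier work, and Section 4 gives applications. Section 5 contains the proofs.

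## 2 Our model

A prediction function maps each finite string to a probability distribution for the next letter. We are given functions $f_1,f_2,\dots$ with positive weights $w_j$ summing to one. The sequence is generated by a further prediction function $P$, about which nothing is assumed.

For $0<\alpha<1$, the error of a distribution $q$ when the truth is $p$ is

$$D(p,q)=\frac{1-\sum_y p(y)^\alpha q(y)^{1-\alpha}}{1-\alpha}.$$

At $\alpha=1/2$ this equals $\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. As $\alpha\to1$ it tends to the Kullback–Leibler divergence, which is the expected excess entropy. The entropy bound of [DMW] therefore covers the endpoint $\alpha=1$.

Let $L_f(n)$ be the total error of $f$ on the first $n$ steps of the actual sequence, and write $L_j$ for $L_{f_j}$. We look for a predictor $G$ such that, for all $P$, $j$ and $n$,

$$E\,L_G(n)\le C\,E\,L_j(n)+K\ln(1/w_j).$$

Our first result, Theorems 1 and 4, is that this can be guaranteed for all collections and alphabets **if and only if**

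$$K>1\qquad\text{and}\qquad C\ \ge\ 1+\frac{1-\alpha}{\alpha}\,K\ln\frac{K}{K-1}. \tag{1}$$

As $\alpha\to1$, this boundary closes on the corner $C=K=1$ of [DMW]. As $K\to\infty$, it falls to $C=1/\alpha$.

The predictor does not depend on $\alpha$. At the cost of additive constants, one predictor attains every point above the boundary together with the entropy bound. Theorem 2 gives a version that holds with high probability at all times, and Theorem 3 gives a computable version.

No such result is possible for $\alpha>1$. If $N$ deterministic functions disagree on the first letter, one of them makes any predictor's error at least $(N^{\alpha-1}-1)/(\alpha-1)$.

Our second result concerns a learner that names one function after each letter. Theorem 5 bounds the total error of the named function by $\Gamma+\epsilon$ times that of any $f_i$, plus $O(\ln(1/w_i)+1)$, where

$$\Gamma=\frac1{1-2^{-\alpha}}.$$

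Theorem 7 shows that $\Gamma$ cannot be lowered. Since $\Gamma>1/\alpha$, naming a cause is strictly harder than predicting. Theorem 6 shows that whenever some function has finite total error, the guesses converge to such a function. This needs no assumption of distinguishability, and $P$ need not be in the list.

## 3 Comparison with previous work

The entropy bound $\ln(1/w_j)$ cannot itself be lowered for all $j$, by Kraft's inequality applied to functions with disjoint supports. The extra loss in the computable version of [DMW] can be removed by routine approximation. Our improvement lies in the further guarantees that the same predictor meets.

Vovk [Vo] characterized the achievable pairs $(C,K)$ for general losses that depend on the prediction and the *observed* outcome. The form of our question comes from that paper. The expression $\ln(1/\beta)/(1-\beta)$ in our bound also occurs in the analysis of Hedge [FrSc]. That theory controls the distance to the true probabilities when the distance comes from a proper scoring rule, as entropy and squared Euclidean distance do [VoZh]. It then gives the factor one. Theorem 4 shows that $D$ behaves differently.

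Bounds on the Hellinger error of weighted averages and minimum description length rules generally take one of two forms. Some assume that the generator is in the collection [PoHu], [LMTY]. Others measure the error of the best function by the Kullback–Leibler divergence [BaCo], [Zh], which is infinite in our coin example. Ryabko's extension of the consensus to arbitrary collections [Ry] also uses that divergence. Rohatgi et al. [RBHKF] study the failure of likelihood methods under small Hellinger errors.

The closest work is in robust statistics. For independent observations, Birgé [Bi], Baraud [Ba], and Baraud, Birgé and Sart [BBS] obtain bounds with the Hellinger distance on both sides, up to a constant factor. The use of bounded substitutes for the log-likelihood ratio comes from this tradition.

To our knowledge the optimal factor was not known, even for choosing between two distributions from an independent sample. Baraud's test gives $3+2\sqrt2\approx5.83$, and Modak et al. [Mo] give the lower bound $2+\sqrt2\approx3.41$; see also [Su]. Theorem 5 meets this lower bound, for countably many functions and arbitrary dependence. We claim no novelty for the case $\alpha=1/2$ of Theorem 7.

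For total variation distance and independent samples, Bousquet, Kane and Moran [BKM] showed that the optimal factors are 2 for estimation and 3 for selection. Corollary 1 is the counterpart for every power divergence. As in their lower bounds, we hide probability on letters that the learner cannot guess.

The update we use is the Soft-Bayes rule of Orseau, Lattimore and Legg [OLL], with several rates combined as in [GSE]. Compton et al. [CLMQZ] use a related update for estimation in Kullback–Leibler divergence. Neither the update nor its entropy bound, Theorem 1(a), is new. Our contributions are the inequalities in Lemmas 1 and 3, the validity function, the guarantees that follow from them, and the optimality of (1).

## 4 Possible applications

One application is prediction from contaminated data. Suppose that each letter comes from $f_j$ with probability $1-\gamma$, and otherwise from an arbitrary source that may depend on the past. Then $f_j$ has error at most $(1-(1-\gamma)^\alpha)/(1-\alpha)$ per step. Our predictor has total error $O(\gamma n+\ln(1/w_j)+1)$. It need not know $\gamma$, and the size of the alphabet plays no role.

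Another is the estimation of a fixed distribution from $n$ independent samples. Take $\alpha=1/2$ and $\beta=1-\epsilon\ge1/2$. By Corollary 1, the average $\bar G$ of the first $n$ predictions satisfies

$$E\,D(P,\bar G)\le(2+\epsilon)D(P,f_j)+\frac{\ln(1/w_j)}{\epsilon n}.$$

For $N$ functions, the mixing weights of $\bar G$ are found in one pass with $O(N)$ operations per sample.

A third is hypothesis testing, again with $\alpha=1/2$ and independent samples. Suppose that $D(P,f_2)\ge(2+\sqrt2+\epsilon)D(P,f_1)$, where $\epsilon\le1$. Then the rule of Theorem 5 chooses $f_1$ with probability $1-\delta$ after $O(\ln(2/\delta)/(\epsilon^2D(f_1,f_2)))$ samples.

## 5 Formal treatment

Let $\mathcal Y$ be a finite or countable alphabet. For a sequence $s=s(0)s(1)\cdots$, let $s_k$ be its prefix of length $k$.

**Definition 1.** A *prediction function* $f$ assigns a probability distribution $f(\sigma,\cdot)$ on $\mathcal Y$ to each finite string $\sigma$. It is *oblivious* if this distribution depends only on the length of $\sigma$, and *memoryless* if it is constant. The *entropy* of $f$ on the first $n$ letters is

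$$Ent_{f,n}=-\sum_{k<n}\ln f(s_k,s(k)).$$

We write $P_k$, $G_k$ and $f_{j,k}$ for the distributions that $P$, $G$ and $f_j$ assign to $s_k$. Probabilities and expectations refer to the sequence generated by $P$. The symbol $E_k$ denotes expectation given $s_k$.

**Definition 2.** For $0<\alpha<1$, put

$$A(p,q)=\sum_yp(y)^\alpha q(y)^{1-\alpha},\qquad D(p,q)=\frac{1-A(p,q)}{1-\alpha},\qquad L_f(n)=\sum_{k<n}D\big(P_k,f(s_k,\cdot)\big).$$

The function $D$ takes values in $[0,1/(1-\alpha)]$ and is convex in $q$. We often use the inequality of the means, $a^\alpha b^{1-\alpha}\le\alpha a+(1-\alpha)b$.

Let $H(p,q)=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$. For $\alpha\le1/2$,

$$\alpha a+(1-\alpha)b-\alpha(\sqrt a-\sqrt b)^2=2\alpha\sqrt{ab}+(1-2\alpha)b\ \ge\ a^\alpha b^{1-\alpha}.$$

Summing this inequality, or its mirror image when $\alpha\ge1/2$, gives

$$H(p,q)\le D(p,q)/\alpha. \tag{2}$$

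We use two standard facts about martingales [Du].

- A nonnegative supermartingale starting at 1 ever exceeds $1/\delta$ with probability at most $\delta$. This is Ville's inequality.
- A square integrable martingale converges almost surely on the event that the sum of the conditional variances of its increments is finite.

### 5.1 Learning in order to predict

**Definition 3.** Let $\pi$ be a probability distribution on a countable set of numbers $\beta\in[0,1)$. Give the pair $(j,\beta)$ the initial weight $w_{j,\beta,0}=w_j\pi_\beta$. The *damped consensus* $G$ and the later weights are defined by

$$G_k=\frac{\sum_{j,\beta}(1-\beta)\,w_{j,\beta,k}\,f_{j,k}}{\sum_{j,\beta}(1-\beta)\,w_{j,\beta,k}},\qquad w_{j,\beta,k+1}=w_{j,\beta,k}\Big(\beta+(1-\beta)\,v_{j,k}(s(k))\Big).$$

Here $v_{j,k}(y)=f_{j,k}(y)/G_k(y)$. Throughout, such a ratio is set to 1 when its denominator is zero.

The change in total weight at step $k$ is $\sum_{j,\beta}(1-\beta)w_{j,\beta,k}(v_{j,k}(s(k))-1)$. This is zero by the choice of $G_k$. Hence no weight ever exceeds one, and on every sequence

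$$\sum_{k<n}\ln\Big(\beta+(1-\beta)v_{j,k}(s(k))\Big)\le\ln\frac1{w_j\pi_\beta}. \tag{3}$$

If $\beta>0$ and $\pi_\beta>0$, then the weight of $(j,\beta)$ stays positive. In that case $f_{j,k}$ vanishes wherever $G_k$ does.

Put $K_\beta=1/(1-\beta)$, and for $\beta>0$ put

$$C_\beta=1+\frac{1-\alpha}{\alpha}\cdot\frac{\ln(1/\beta)}{1-\beta}.$$

The pairs $(C_\beta,K_\beta)$ with $0<\beta<1$ form the boundary of (1). The next lemma says that a function which is much closer to the truth than the consensus must gain weight on average.

**Lemma 1.** *Let $0<\alpha,\beta<1$. There is a number $B\ge1$, depending only on $\alpha$ and $\beta$, with the following property. Let $p,g,f$ be distributions such that $f$ vanishes wherever $g$ does, and let $v=f/g$. Then*

$$D(p,g)\le C_\beta D(p,f)+K_\beta\sum_yp(y)\ln\Big(\beta+(1-\beta)\min(v(y),B)\Big).$$

**Proof.** Write $C=C_\beta$ and $b=K_\beta\ln(1/\beta)$, so that $(C-1)\alpha=(1-\alpha)b$. Let

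$$W(v)=\beta+(1-\beta)v,\qquad \varphi(v)=\frac{\ln(W(v)/\beta)}{\ln(1/\beta)}.$$

The function $\varphi$ is increasing, concave and unbounded. It satisfies $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'=1/(bW)$. Thus $\varphi(v)$ and $W(v)$ are both at least $v$ when $v\le1$, and both at most $v$ when $v\ge1$.

For $v>0$, the function $(C-1)\varphi(v)^\alpha+v^{\alpha-1}$ has derivative

$$(1-\alpha)\left(\frac1{\varphi(v)^{1-\alpha}\,W(v)}-\frac1{v^{1-\alpha}\,v}\right).$$

It therefore takes its minimum at $v=1$, where its value is $C$.

Choose $B\ge1$ with $(C-1)\varphi(B)^\alpha\ge C$, and let $\tilde\varphi(v)=\varphi(\min(v,B))$. Then

$$C-v^{\alpha-1}\le(C-1)\,\tilde\varphi(v)^\alpha\qquad\text{for all }v>0.$$

At a letter where $f>0$, multiply this by $p^\alpha f^{1-\alpha}$ and apply the inequality of the means:

$$C\,p^\alpha f^{1-\alpha}-p^\alpha g^{1-\alpha}\le(C-1)\big(\alpha\,p\,\tilde\varphi(v)+(1-\alpha)f\big).$$

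The same inequality holds where $f=0$, since its left side is then at most zero. Summing over the letters gives

$$C\,A(p,f)-A(p,g)-(C-1)\le(1-\alpha)\,b\sum_yp(y)\big(\tilde\varphi(v(y))-1\big).$$

The left side equals $(1-\alpha)(D(p,g)-C\,D(p,f))$. Since $b(\varphi-1)=K_\beta\ln W$, the lemma follows. □

**Theorem 1.** *Let $G$ be the damped consensus of a countable collection, and let $\pi_\beta>0$. The following hold for all $j$ and $n$.*

*(a) On every sequence,*

$$Ent_{G,n}\le Ent_{f_j,n}+K_\beta\ln\frac1{w_j\pi_\beta}.$$

*(b) If $\beta>0$, then for every generating function $P$ and every $\alpha\in(0,1)$,*

$$E\,L_G(n)\le C_\beta\,E\,L_j(n)+K_\beta\ln\frac1{w_j\pi_\beta}.$$

**Proof.** For (a), we may assume that $Ent_{f_j,n}$ is finite. Then the weight of $(j,\beta)$ and the numbers $G_k(s(k))$ are positive for $k<n$. Apply (3) together with $\ln(\beta+(1-\beta)v)\ge(1-\beta)\ln v$.

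For (b), apply Lemma 1 to $P_k,G_k,f_{j,k}$. Sum over $k<n$, take expectations, and use (3). □

When $\pi$ is concentrated at 0, part (a) is Theorem 1 of [DMW]. When $\pi$ is concentrated at $1-1/K$, part (b) proves that (1) is sufficient.

Now let $\pi_0$ be close to one, and spread the remaining mass over all rational $\beta$. This one predictor has the original entropy bound up to $\ln(1/\pi_0)$. For every $\alpha$, it also attains every pair strictly above the boundary of (1), up to an additive constant independent of $P$, $j$ and $n$.

To pass from expectations to individual runs, we need a bound on fluctuations. Call a function $\chi$ on $[0,\infty)$ *$\tau$-tame*, where $\tau\ge1$, if

$$|\chi(v)|\le\tau\min(1,|\sqrt v-1|).$$

Any bounded function that vanishes at 1 and is Lipschitz near 1 is tame for some $\tau$.

**Lemma 2.** *Let $\chi$ be $\tau$-tame, fix $j$, and put $X_k=\chi(v_{j,k}(s(k)))$. Then*

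$$E_kX_k^2\le\frac{6\tau^2}{\alpha}\Big(D(P_k,G_k)+D(P_k,f_{j,k})\Big).$$

*For $0<\epsilon\le1$, with probability at least $1-\delta$, all $n$ satisfy*

$$\Big|\sum_{k<n}(X_k-E_kX_k)\Big|\le\epsilon\big(L_G(n)+L_j(n)\big)+\frac{6\tau^2}{\alpha\epsilon}\ln\frac2\delta.$$

**Proof.** Write $p,g,f$ for $P_k,G_k,f_{j,k}$. Since $p\le2(\sqrt p-\sqrt g)^2+2g$,

$$E_kX_k^2\le2\tau^2H(p,g)+2\tau^2H(g,f)\le6\tau^2\big(H(p,g)+H(p,f)\big).$$

The first claim now follows from (2).

For $|x|\le1/\tau$ we have $e^{xX_k}\le1+xX_k+x^2X_k^2$. Consequently

$$\exp\sum_{k<n}\Big(x(X_k-E_kX_k)-x^2E_kX_k^2\Big)$$

is a supermartingale. Apply Ville's inequality with $x=\pm\alpha\epsilon/(6\tau^2)$. □

**Theorem 2.** *Let $0<\alpha,\beta<1$, $\pi_\beta>0$ and $\epsilon>0$. There is a constant $c=c(\alpha,\beta,\epsilon)$ such that for each $P$ and $j$, with probability at least $1-\delta$, all $n$ satisfy*

$$L_G(n)\le(1+\epsilon)\Big(C_\beta L_j(n)+K_\beta\ln\frac1{w_j\pi_\beta}\Big)+c\ln\frac2\delta.$$

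**Proof.** The function $\ln(\beta+(1-\beta)\min(v,B))$ is tame. Apply Lemma 2 to it with a parameter $\epsilon'$, and combine the result with Lemma 1 and (3). This gives

$$L_G\le C_\beta L_j+K_\beta\ln\frac1{w_j\pi_\beta}+K_\beta\epsilon'(L_G+L_j)+c'\ln\frac2\delta,$$

where $c'$ depends only on $\alpha,\beta,\epsilon'$. Choose $\epsilon'<1/K_\beta$ so that $(1+K_\beta\epsilon')/(1-K_\beta\epsilon')\le1+\epsilon$, and rearrange. □

In particular, suppose that $\pi$ gives weight to values of $\beta$ arbitrarily close to one. Then with probability one, $L_G(n)-(1/\alpha+\epsilon)L_j(n)$ is bounded above in $n$, for each $j$ and each $\epsilon>0$.

**Theorem 3.** *Let $\mathcal Y$ be finite, and let the collection contain the uniform prediction function. Suppose that the collection, its weights and $\pi$ are computable, with $\pi$ supported on the rationals. Then there is a computable prediction function $G'$ with rational values that satisfies the bounds of Theorems 1 and 2, each increased by at most 1.*

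**Proof.** The uniform function keeps a positive weight, so every $G_k(y)$ is positive.

Suppose that each weight at time $k$ can be computed to any precision. The weights sum to one, so we can find a finite set of pairs carrying all but any prescribed amount of weight. Hence $G_k$ can be computed to any precision, and so can each weight at time $k+1$.

Output a rational distribution $G'_k\ge e^{-x}G_k$, where $x=2^{-k-1}$. This adds at most $x$ to the entropy. It also adds at most $x$ to the error, because $A(p,G'_k)\ge e^{-(1-\alpha)x}A(p,G_k)$. These additions sum to at most 1. □

As in [DMW], the uniform function can be added to the list if it is missing. Take $\pi_0=1/2$ and $w_j=1/\log_2(j+1)-1/\log_2(j+2)$. The excess entropy of $G'$ is then at most $\ln j+2\ln\ln(j+2)+O(1)$.

All our lower bounds use the following distributions.

**Example 1.** Let the alphabet consist of $M\ge2$ blocks of $m$ letters each, and let $U$ be the uniform distribution. Fix $0<r\le1$ and put $\rho=r/M$.

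- For a block $a$, let $F_a$ be uniform on the letters *outside* $a$.
- For a letter $z$ in block $a$, let $p_z$ put mass $\rho$ on $z$ and distribute the rest according to $F_a$.
- Let $Q_a$ be the average of $p_z$ over $z\in a$, and let $I=\sum_yQ_a(y)\ln(Q_a(y)/U(y))$.

For $z\in a$, direct calculation gives

$$A(p_z,F_a)=(1-\rho)^\alpha,\qquad A(p_z,U)=(1-\rho)^\alpha(1-1/M)^{1-\alpha}+\rho^\alpha(Mm)^{\alpha-1},$$

$$I=\rho\ln r+(1-\rho)\ln\frac{1-\rho}{1-1/M}.$$

Write $D_F=D(p_z,F_a)$ and $D_U=D(p_z,U)$. Letting first $m$ and then $M$ tend to infinity, we obtain

$$M(1-\alpha)D_F\to\alpha r,\qquad M(1-\alpha)D_U\to\alpha r+1-\alpha,\qquad MI\to r\ln r-r+1. \tag{4}$$

**Theorem 4.** *Let $0<\alpha<1$, and suppose that $C,K\ge0$ do not satisfy (1). There are a finite alphabet and $\gamma>0$ with the following property. For every large $n$ there is a finite collection of oblivious functions, $N$ in number, such that every prediction function $G$ has*

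$$E\,L_G(n)\ge C\,L_j(n)+K\ln N+\gamma n$$

*for some oblivious $P$ and some $j$.*

**Proof.** We first choose $r\in(0,1)$ such that

$$\alpha r+1-\alpha>C\alpha r+(1-\alpha)K(r\ln r-r+1).$$

If $K>1$, take $r=1-1/K$. The inequality then says exactly that the condition on $C$ in (1) fails. If $K\le1$, the left side minus the right side is at least $r\big(\alpha-C\alpha+(1-\alpha)(1+\ln(1/r))\big)$, which is positive for small $r$.

By (4), we can now fix $M$, $m$ and $\epsilon,\gamma>0$ such that

$$D_U\ge C\,D_F+K(I+3\epsilon)+2\gamma. \tag{5}$$

*The construction.* Let $N=\lceil e^{n(I+3\epsilon)}\rceil$. Draw a table of independent uniform blocks $a(j,k)$, for $j\le N$ and $k<n$. At time $k$, the function $f_j$ predicts $F_{a(j,k)}$.

Draw an index $J$ uniformly, and draw each $z_k$ independently and uniformly from the block $a(J,k)$. Put $P_k=p_{z_k}$. Predictions from time $n$ on are irrelevant. Note that $L_J(n)=nD_F$.

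*The index stays hidden.* Given the table and $J=j$, the letters are independent with distributions $Q_{a(j,k)}$. Let $q_j(s_k)$ be the resulting probability of the prefix $s_k$, and let $\bar q$ be the average of the $q_j$. Given the table and $s_k$, the probability that $J=j$ is

$$\omega_j=\frac{q_j(s_k)}{N\,\bar q(s_k)}.$$

Write $U(s_k)=(Mm)^{-k}$. The quantity $\ln(q_J(s_k)/U(s_k))$ is a sum of $k<n$ independent bounded variables of mean $I\ge0$. By Chebyshev's inequality, it exceeds $n(I+\epsilon)$ with probability $O(1/n)$.

Given the table, $s_k$ has distribution $\bar q$. So the event $\bar q(s_k)<e^{-n\epsilon}U(s_k)$ has probability at most $e^{-n\epsilon}$.

Outside these two events, $\omega_J\le e^{-n\epsilon}$. Therefore

$$E\sum_j\omega_j^2=E\,\omega_J=o(1),$$

uniformly in $k<n$.

*The next block stays hidden.* Given the table and $s_k$, the block $a(J,k)$ has distribution

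$$\mu_k(a)=\sum_{j:\,a(j,k)=a}\omega_j.$$

The entries $a(j,k)$ for this $k$ are independent of the numbers $\omega_j$. Hence

$$E\,(\mu_k(a)-1/M)^2\le E\sum_j\omega_j^2=o(1).$$

Also, given the table, $s_k$ and this block, the letter $z_k$ is uniform in the block.

*The error of a predictor.* For a distribution $\mu$ on blocks, let

$$\Phi(\mu)=\min_g\sum_a\frac{\mu(a)}m\sum_{z\in a}D(p_z,g).$$

Given the table and $s_k$, every predictor has expected error at least $\Phi(\mu_k)$ at step $k$. The function $\Phi$ is continuous because $D$ is bounded.

For uniform $\mu$, the expression being minimized is convex in $g$. It is also invariant under permutations of the blocks and of the letters within a block. Its minimum is therefore attained at $g=U$ and equals $D_U$. It follows that

$$E\sum_{k<n}\Phi(\mu_k)\ge nD_U-o(n).$$

Fix a table for which the conditional expectation is at least this large. For any $G$, some choice of $J,z_0,\dots,z_{n-1}$ then gives $E\,L_G(n)\ge nD_U-o(n)$. Since $\ln N\le n(I+3\epsilon)+1$, the theorem follows from (5). □

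### 5.2 Learning in order to find underlying causes

Fix $\alpha\in(0,1)$. In this section all constants, including those hidden in $O(\cdot)$, depend only on $\alpha$. Put

$$\Gamma=\frac1{1-2^{-\alpha}},\qquad t=\alpha(\Gamma-1)=\frac{\alpha}{2^\alpha-1},\qquad \psi(v)=\frac{\min(v^{1-\alpha},t)-1}{1-\alpha}.$$

Since $\alpha\ln2<2^\alpha-1<\alpha$, we have $1<t<2$. The function $\psi$ is $3/(1-\alpha)$-tame. Indeed, $|\psi(v)|\le\min(1,|v-1|)/(1-\alpha)$, and $|v-1|\le3|\sqrt v-1|$ for $v\le4$.

**Definition 4.** Let $0<\eta\le1/2$, and let $G$ be the damped consensus with $\pi$ concentrated at $\beta=1-\eta$. Write

$$\ell_j=\ln\frac1{w_j},\qquad \lambda=\frac{55}{\eta\,\alpha(1-\alpha)^2}.$$

The *validity* of $f_j$ at time $n$ is $V_j(n)=\lambda\ell_j-S_j(n)$, where

$$S_j(n)=\sum_{k<n}\Big(\alpha\,\psi\big(v_{j,k}(s(k))\big)+(1-\alpha)\sum_yG_k(y)\,\psi\big(v_{j,k}(y)\big)\Big).$$

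Smaller validity is better. Since $\psi$ is bounded, the minimum $V^*(n)=\min_jV_j(n)$ is attained, and only finitely many indices come within any fixed distance of it.

The learner's guesses $\hat\jmath_n$ may be any that obey these three rules.

1. The validity of the current guess is at most $V^*(n)+2$.
2. The previous guess is kept whenever its validity is at most $V^*(n)+1$.
3. A newly adopted guess has validity at most $V^*(n)+1/2$.

The gaps between the thresholds allow the rules to be followed with finite precision.

The next lemma compares two functions through a third distribution. The two functions enter through separate terms, which is why a single score can rank the whole collection.

Choose $B$ so large that $(\Gamma-1)(1-\alpha)B^\alpha\ge\Gamma$ and $B^{1-\alpha}\ge t$. Put $\zeta(v)=\min(v,B)-1$.

**Lemma 3.** *Let $p,g,f,f'$ be distributions such that $f$ and $f'$ vanish wherever $g$ does. Let $v=f/g$, $v'=f'/g$ and $q=\alpha p+(1-\alpha)g$. Then*

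$$D(p,f')\le\Gamma D(p,f)+t\sum_yp\,\zeta(v)+\sum_yq\,\big(\psi(v)-\psi(v')\big), \tag{6}$$

$$D(p,g)\le\Gamma D(p,f)+(t+\alpha)\sum_yp\,\zeta(v). \tag{7}$$

**Proof.** Let $\theta(v)=\min(v^{1-\alpha},t)$. We first show that

$$(\Gamma-1)\big(\alpha+(1-\alpha)v\big)+\theta(v)\ge\max(\Gamma v^{1-\alpha},t). \tag{8}$$

The left side is at least $(\Gamma-1)\alpha=t$. If $\theta(v)=v^{1-\alpha}$, it is at least $\Gamma v^{1-\alpha}$ by the inequality of the means. If $\theta(v)=t$, it equals

$$(\Gamma-1)\big(2\alpha+(1-\alpha)v\big)\ge(\Gamma-1)\,2^\alpha v^{1-\alpha}=\Gamma v^{1-\alpha}.$$

This proves (8). Next we claim that at each letter,

$$p^\alpha\big(\Gamma f^{1-\alpha}-f'^{\,1-\alpha}\big)\le q\,\big(t+\theta(v)-\theta(v')\big)+(\Gamma-1)(1-\alpha)\big(\alpha p\min(v,B)+(1-\alpha)f\big). \tag{9}$$

Both terms on the right are nonnegative. There are three cases.

If $g=0$, the left side is zero.

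If $v>B$, the second term on the right is at least $(\Gamma-1)(1-\alpha)B^\alpha p^\alpha f^{1-\alpha}$. By the choice of $B$, this is at least $\Gamma p^\alpha f^{1-\alpha}$.

If $g>0$ and $v\le B$, the right side equals

$$q\,\Big((\Gamma-1)\big(\alpha+(1-\alpha)v\big)+\theta(v)-\theta(v')\Big).$$

By (8), the bracket is at least $\max(\Gamma v^{1-\alpha}-v'^{\,1-\alpha},0)$. Together with $q\ge p^\alpha g^{1-\alpha}$, this proves (9).

Now sum (9) over the letters. Since $t+(\Gamma-1)(1-\alpha)=\Gamma-1$, we get

$$\Gamma A(p,f)-A(p,f')\le\Gamma-1+t(1-\alpha)\sum_yp\,\zeta(v)+\sum_yq\,\big(\theta(v)-\theta(v')\big).$$

Subtracting $\Gamma-1$ and dividing by $1-\alpha$ gives (6).

For (7), take $f'=g$, so that $\psi(v')=0$. We have $\psi(v)\le v-1$, and $\psi$ is constant on $[B,\infty)$. Hence $\psi\le\zeta$ and $\sum_yg\,\psi(v)\le0$. Substituting these bounds into (6) gives (7). □

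**Theorem 5.** *There are constants $c,\eta_0>0$, depending only on $\alpha$, such that the following holds for $\eta\le\eta_0$. For every countable collection and every generating function $P$, with probability at least $1-\delta$, all $n$ and $i$ satisfy*

$$L_{\hat\jmath_n}(n)+\ell_{\hat\jmath_n}\le(\Gamma+c\eta)\,L_i(n)+\frac c\eta\Big(\ell_i+\ln\frac4\delta\Big).$$

*The same bound holds with $\hat\jmath_n$ replaced by any $j$ such that $V_j(n)\le V^*(n)+2$.*

**Proof.** We suppress the argument $n$, and put $d=\ln(4/\delta)>1$. Let $\bar S_j$ be obtained from $S_j$ by applying $E_k$ to its $k$-th term. Let

$$Z_j=\sum_{k<n}E_k\,\zeta\big(v_{j,k}(s(k))\big).$$

Summing Lemma 3 over time gives, for all $i$ and $j$,

$$L_j\le\Gamma L_i+tZ_i+\bar S_i-\bar S_j,\qquad L_G\le\Gamma L_i+(t+\alpha)Z_i. \tag{10}$$

Let $\chi=\eta^{-1}\ln(1+\eta\zeta)$. Since $\eta\zeta\ge-1/2$, we have $|\chi|\le2|\zeta|$ and $\zeta\le\chi+\eta\zeta^2$. In particular, $\zeta$ and $\chi$ are tame with constants depending only on $\alpha$. By (3),

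$$\sum_{k<n}\chi\big(v_{j,k}(s(k))\big)\le\ell_j/\eta.$$

For every $j$, apply Lemma 2 to both $\psi$ and $\chi$, each with $\epsilon=\eta$ and failure probability $\delta w_j/2$. Bound the conditional means of $\zeta^2$ by the first part of that lemma. With probability at least $1-\delta$, all $j$ and $n$ then satisfy

$$|S_j-\bar S_j|\le\eta(L_G+L_j)+(\lambda-1)(\ell_j+d), \tag{11}$$

$$Z_j\le O(\eta)(L_G+L_j)+O\big((\ell_j+d)/\eta\big). \tag{12}$$

In (11) we used $54/(\eta\alpha(1-\alpha)^2)\le\lambda-1$.

Fix $i$, and put $R=\eta L_i+(\ell_i+d)/\eta$. Insert (12) into the second inequality of (10). If $\eta_0$ is small enough, the resulting multiple of $L_G$ can be absorbed on the left. This gives

$$L_G=O\big(L_i+(\ell_i+d)/\eta\big). \tag{13}$$

Hence $\eta L_G=O(R)$ and $Z_i\le O(R)$.

If $V_j\le V^*+2$, then $S_i-S_j\le\lambda\ell_i-\lambda\ell_j+2$. Applying (11) to both $i$ and $j$, we get

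$$\bar S_i-\bar S_j\le\eta L_j-\ell_j+O(R).$$

The first inequality of (10) now gives

$$(1-\eta)L_j+\ell_j\le\Gamma L_i+O(R).$$

Dividing by $1-\eta$ completes the proof. □

The theorem can identify a function even when its total error is unbounded. Consider the event that

$$\inf_{j\ne i}\big(L_j(n)+\ell_j\big)-(\Gamma+c\eta)L_i(n)\to\infty.$$

Almost surely on this event, the guesses are eventually equal to $i$. When some function has bounded total error, no separation is needed.

**Theorem 6.** *Let $\eta\le\eta_0$, and let $P$ and the collection be arbitrary. Almost surely on the event that $L_i(\infty)<\infty$ for some $i$, the guesses converge to an index $j$ with $L_j(\infty)<\infty$.*

**Proof.** Since $\delta$ is arbitrary, we may work on the event where (11) and (12) hold. By (13), $L_G(\infty)$ is finite.

By Theorem 5, the indices that ever come within 2 of the minimum validity have bounded $\ell_j$, so there are finitely many of them. Let $\mathcal I$ consist of those that do so infinitely often. Again by Theorem 5, each $j\in\mathcal I$ has $L_j(\infty)<\infty$.

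We show that $V_j(n)$ converges for $j\in\mathcal I$. The martingale $S_j-\bar S_j$ converges almost surely on this event, because its conditional variances have a finite sum by Lemma 2.

In the notation of Lemma 3, an increment of $\bar S_j$ is

$$\sum_yg\,\psi(v)+\alpha\sum_y(p-g)\,\psi(v).$$

The function $\psi$ is bounded and smooth near 1, with $\psi(1)=0$ and $\psi'(1)=1$. Therefore $|\psi(v)-(v-1)|=O((\sqrt v-1)^2)$ on $[0,\infty)$. Since $\sum_yg\,(v-1)=0$, the first sum is $O(H(g,f))$ in absolute value.

By the Cauchy–Schwarz inequality, the second sum is at most

$$H(p,g)^{1/2}\Big(2\sum_y(p+g)\,\psi(v)^2\Big)^{1/2}$$

in absolute value. By (2), tameness and Lemma 2, both bounds are $O(D(p,g)+D(p,f))$. So the increments of $\bar S_j$ are absolutely summable, and $V_j(n)$ converges.

From some time on, the guesses and the minimizers all lie in $\mathcal I$. From a later time on, each $V_j-V^*$ with $j\in\mathcal I$ varies by less than $1/2$. A guess adopted after that time stays within 1 of the minimum, and is never abandoned. □

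In Section 2 of [DMW], two functions are called distinguishable on a sequence if the sum of their squared differences along it diverges. We have

$$\sum_y(p(y)-q(y))^2\le4H(p,q)\le4D(p,q)/\alpha.$$

So the limit in Theorem 6 is indistinguishable from $P$ in that sense. In particular, if $P$ belongs to the collection and is distinguishable from the other members, the learner finds $P$ itself.

**Theorem 7.** *Let $0\le\Gamma'<\Gamma$. There are a finite alphabet, two memoryless functions and $\gamma>0$ with the following property. For every $n$ and every rule for guessing, randomized or not, some oblivious $P$ makes*

$$L_{\hat\jmath_n}(n)\ge\Gamma'\min_iL_i(n)+\gamma n$$

*with probability at least $1/2$.*

**Proof.** Use Example 1 with $M=2$ and $r=1$, and take the functions $F_1$ and $F_2$. Choose a block $a$ uniformly. Choose the letters $z_k$ independently and uniformly in $a$, and let $P_k=p_{z_k}$.

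Since $Q_1=Q_2=U$, the sequence is independent of $a$. The guess therefore differs from $a$ with probability $1/2$. Fix values of $a$ and the $z_k$ for which this probability is at least $1/2$.

The errors per step of $F_a$ and of the other function are, respectively,

$$\frac{1-2^{-\alpha}}{1-\alpha}\qquad\text{and}\qquad\frac{1-2^{-\alpha}m^{\alpha-1}}{1-\alpha}.$$

The ratio of the second to the first tends to $\Gamma$ as $m\to\infty$. □

Our lower bounds so far let the true distribution change over time. Both factors remain optimal without that freedom.

**Corollary 1.** *Suppose that $P$ and all the functions are memoryless.*

*(a) If $\pi$ is concentrated at $\beta>0$, the average $\bar G$ of $G_0,\dots,G_{n-1}$ satisfies*

$$E\,D(P,\bar G)\le C_\beta D(P,f_j)+\frac{K_\beta\ln(1/w_j)}n.$$

*(b) For $0\le C<1/\alpha$, there are $N$ and $\gamma>0$ with the following property. For every $n$ there are $N$ functions on a finite alphabet such that every estimator $\hat g$ based on $n$ letters has*

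$$E\,D(P,\hat g)\ge C\min_jD(P,f_j)+\gamma$$

*for some $P$.*

*(c) Theorem 7 holds with memoryless $P$, an alphabet depending on $n$, and probability $1/3$.*

**Proof.** Part (a) follows from Theorem 1(b) and the convexity of $D$.

For (b), take $r=1$ in Example 1. By (4), we can fix $M$, $m$ and $\gamma>0$ with $D_U\ge C\,D_F+2\gamma$. Enlarge the alphabet to $\{1,\dots,T\}\times\mathcal Y$, and take the $M$ functions $f_a(x,y)=F_a(y)/T$.

Choose a block $a$ uniformly, and choose $z_1,\dots,z_T$ independently and uniformly in it. Put $P(x,y)=p_{z_x}(y)/T$. Then $D(P,f_a)=D_F$.

With probability at least $1-n^2/T$, the first coordinates of the sample are distinct. Condition on such values. Since $Q_a=U$, the sample is then independent of $a$ and of the letters $z_x$ at unseen $x$.

Thus the conditional mean of $P(x,y)^\alpha$ equals its unconditional mean whenever $x$ is unseen. This mean is the same for all $(x,y)$. By Hölder's inequality, the unseen $x$ contribute at most $A(p_z,U)$ to the conditional mean of $A(P,\hat g)$. The seen $x$ contribute at most $(n/T)^\alpha$.

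Hence $E\,D(P,\hat g)\ge D_U-\gamma$ for large $T$, and some fixed choice of $P$ does at least as badly.

For (c), use the same construction with $M=2$. When the first coordinates are distinct, the guess is independent of $a$. The errors per step are those computed in Theorem 7. □
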